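\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp noise-robust recovery by the $k$-means SDP\\ for any number of clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the semidefinite (SDP) relaxation of $k$-means recovers $k$ unit balls in $\mb R^d$ whose centers are $\delta$ apart. Under the stochastic ball model, the known guarantees either need $\delta>2\sqrt2$ or deteriorate as $k$ grows. We determine the large-sample threshold, for every $k$ and every placement of the centers, up to an error that is exponentially small in $d$. For clusters of equal size and mean squared radius $\theta$, recovery holds once $\delta>1+\sqrt{1+2\theta/d}+O(e^{-cd})$. This matches a lower bound of Li, Li, Ling, Strohmer and Wei, and proves their conjectured separation $2+O(1/d)$ for rotation-invariant distributions.

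The regularised SDP of Kushagra, Yu and Ben-David succeeds at the same separation in the presence of noise. The noise can be adversarial and of unbounded total size, provided that it is locally sparse and avoids a thin shell around each ball. We show that such a margin is necessary. Without distributional assumptions, we prove that $\delta>4$ suffices for noiseless clusters of equal size, and that $4$ is optimal.
\end{abstract}

\section{Introduction}
Minimising the $k$-means cost is NP-hard, but on well-clustered data its SDP relaxation \cite{PW} often has an integral optimum. The SDP then both finds the clusters and certifies them. Two questions arise. How far apart must the clusters be for this to happen? And does it still happen when unstructured points are added to the data?

We work in the framework of Kushagra, Yu and Ben-David \cite{KYB}. The input $\mc X$ consists of a clusterable part $\mc I$ and a noise part $\mc N$. The set $\mc I$ lies in $k$ unit balls of $\mb R^d$ whose centers are at least $\delta$ apart. In the stochastic ball model, each ball is sampled from a rotation-invariant distribution with mean squared radius $\theta\le1$. To handle $\mc N$, the SDP is regularised, so that it may discard a point at a price $\lambda$.

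Consider first large clusters of equal size and no noise. Recovery was proved for $\delta>2\sqrt2(1+1/\sqrt d)$ in \cite{ABC}, for $\delta>2+k^2/d$ in \cite{IMPV}, and for $\delta>2+\sqrt{2k\theta/d}$ in \cite{LLLSW}. The bound stated in \cite{KYB} is $\delta>1+\sqrt{1+2k\theta/d}$. In the other direction, \cite{LLLSW} showed that recovery fails below
\[
\delta^*:=1+\sqrt{1+2\theta/d},
\]
and conjectured that $2+O(1/d)$ is enough. The question of the optimal bound was also raised in \cite{IMPV}. For uniform balls, none of the sufficient conditions approaches $2$ when $k\ge d$. Even for $k=2$, none matches the $1/d$ term of $\delta^*$.

We show that $\delta>\delta^*+O(e^{-d/600})$ suffices, with an absolute implied constant. The number of clusters enters only through the sample size, and only as $\log k$. As $d\to\infty$, if each cluster has $n\gg d(d+\log k)$ points, then the separation needed is $2+(\theta+o(1))/d$. We also show that this fails for general distributions with covariance $I/d$, so rotation invariance cannot simply be dropped.

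In the noisy case, the separation in \cite{KYB} is $2+O(\sqrt{k/d}+\epsilon)$, where $\epsilon n$ is the number of noisy points near the clusters. There the total amount of noise is $O(n)$, and discarded points must be at distance $2\delta$ from $\mc I$. For large samples we obtain $2+O(1/d+m/n)$, where $m$ bounds only the number of noisy points in a ball of constant radius. Discarded points may come within $O(1/d+m/n)$ of the balls. Finally, we give distribution-free guarantees, with and without noise, that do not depend on $k$.

\subsection{Related Work}
The closest works are \cite{ABC,IMPV,LLLSW,KYB}. All of them construct a dual certificate, and we use their parametrisation of the dual. The certificates of \cite{IMPV,LLLSW} have low-rank off-diagonal blocks, and experiments in \cite{IMPV} attribute the dependence on $k$ to the certificate. We instead use the multipliers to offset the interaction between clusters, in the spirit of \cite{ABC}. Near $\delta=2$ this makes some multipliers negative. We repair them by adapting the procedure of \cite{AWR} for rounding a matrix to given marginals. The main new step is to bound the cost of this repair, using the bound of Kabatiansky and Levenshtein \cite{KL} on spherical codes.

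Another line of work treats Gaussian and sub-Gaussian mixtures \cite{FC,CY,CY26}. Its conditions depend on $k$ and on the number of points $N$. For example, the sharp exact recovery result of \cite{CY26} requires $k\le c\log N$. For the ball model, \cite{FC} can allow $\delta<2$ when $k$ and $\log N$ are small compared with $d$. We do not treat that regime. An LP relaxation recovers two clusters of equal size when $\delta>1+\sqrt3$ \cite{DK}. Our notion of sparse noise follows \cite{KSB}, and the notion of robustness is from \cite{BH}.

\section{Preliminaries and definitions}
Sets of points may contain repetitions, $k\ge2$, logarithms are natural, and the norm of a matrix is its largest singular value. Constants in $O(\cdot)$ are absolute.

\begin{definition}[Clusterable set]
Let $\mc I=\cup_{a=1}^kB_a$, where $B_a$ is a finite nonempty subset of the closed unit ball around $\mu_a\in\mb R^d$. Let $B_a'$ be the matrix with rows $x-\mu_a$ for $x\in B_a$, and put
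\[
\delta=\min_{a\ne b}\|\mu_a-\mu_b\|>0,\qquad n=\min_a|B_a|,\qquad \kappa=\max_a\frac{|B_a|}{n},\qquad s=\max_a\frac{\|B_a'\|}{\sqrt n}.
\]
In the \emph{distribution-free} setting we assume only that $\mu_a$ is the mean of $B_a$. Under the \emph{stochastic ball assumption}, the centers and sizes are fixed, and the vectors $v=x-\mu_a$ are drawn independently from a distribution $\mc P$ on the unit ball that is invariant under orthogonal maps. We write $\theta=\mb E\|v\|^2>0$.
\end{definition}
Note that $s^2\le\kappa$. The next two definitions refer to the regularisation constant $\lambda$.

\begin{definition}[$m$-sparse noise]
The set $\mc N$ is $m$-sparse if every ball of radius $2\sqrt\lambda$ contains at most $m$ of its points.
\end{definition}

\begin{definition}[$\tau$-margin]
A point $x$ is \emph{$\tau$-near} $\mu_a$ if
\[
\|x-\mu_a\|^2\le\lambda/2-\tau\quad\text{and}\quad\|x-\mu_b\|^2\ge\|x-\mu_a\|^2+2\tau\ \text{ for all } b\ne a.
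\]
It is \emph{$\tau$-far} if $\|x-\mu_b\|^2\ge\lambda/2+\tau$ for all $b$. A clustering $\{C_1,\dots,C_{k+1}\}$ has \emph{margin} $\tau$ if the points of $C_a$ are $\tau$-near $\mu_a$ for each $a\le k$, and the points of $C_{k+1}$ are $\tau$-far.
\end{definition}

\section{The regularised $k$-means SDP-based algorithm}
\subsection{The SDP-based algorithm}
Let $\mc X=\{x_1,\dots,x_N\}$ and $D_{ij}=\|x_i-x_j\|^2$. The regularised SDP of \cite{KYB}, over symmetric matrices $Z$, is
\begin{equation}\label{eq:sdp}
\textbf{SDP}\ \begin{cases}
\min_{Z,y}&\tr(DZ)+\lambda\langle\mb1,y\rangle\\
\text{s.t.}&\tr(Z)=k,\quad Z\mb1+y=\mb1,\\
&Z\ge0,\quad y\ge0,\quad Z\succeq0.
\end{cases}
\end{equation}
Imposing $y=0$ gives the standard $k$-means SDP, which we also denote by $\lambda=\infty$. Let $\mc C=\{C_1,\dots,C_{k+1}\}$ be a clustering in which only the garbage cluster $C_{k+1}$ may be empty, and let $\mb1_a$ be the indicator vector of $C_a$. We say that the SDP \emph{finds} $\mc C$ if its unique optimum is
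\[
Z^*=\sum_{a\le k}\frac{\mb1_a\mb1_a^T}{|C_a|},\qquad y^*=\mb1_{k+1}.
\]
In that case the clusters can be read off from the solution.

\subsection{Robustness guarantees}
Below, $L\ge1$ is a sufficiently large absolute constant, $\zeta\in(0,1)$ is a failure probability, and
\[
\epsilon_m:=\sqrt{\frac{m+d+\log(k/\zeta)}{n}+e^{-d/300}}.
\]
We begin with the noiseless case.

\begin{theorem}\label{thm:clean}
Let $\mc I=\cup_{a=1}^kB_a$ be a clusterable set.
\begin{enumerate}
\item \textbf{Distribution-free.} If $\delta>2+\sqrt{2+2s^2}$, then the $k$-means SDP finds $\{B_1,\dots,B_k\}$. In particular, $\delta>4$ suffices when $\kappa=1$.
\item \textbf{Stochastic ball assumption.} Let $\tau=\big(\sqrt{\kappa\theta/d}+2L\kappa\epsilon_0\big)^2$. If $\tau\le1/500$ and
\[
\delta\ge1+\sqrt{1+2\tau},
\]
then the $k$-means SDP finds $\{B_1,\dots,B_k\}$ with probability at least $1-\zeta$.
\end{enumerate}
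\end{theorem}

The corresponding bounds of \cite{KYB,LLLSW} contain $|\mc I|/n\ge k$ where part 2 has $\kappa$. For clusters of equal size, Thm.~\ref{thm:clean} locates the threshold.

\begin{corollary}\label{cor:threshold}
There is an absolute constant $L'$ with the following property. Fix $d$, $k$, $\mc P$ and the centers, let $\kappa=1$, and let $n\to\infty$. If
\[
\delta>\min\{4,\ \delta^*+L'e^{-d/600}\},
\]
then the probability that the $k$-means SDP finds $\{B_1,\dots,B_k\}$ tends to one. If $\delta<\delta^*$ and the support of $\mc P$ meets the unit sphere, then it tends to zero.
\end{corollary}

The second assertion is the lower bound of \cite{LLLSW}. The first gives recovery at separation $2+O(1/d)$ for all $d$ and $k$. We now add noise.

\begin{theorem}\label{thm:noisy}
Let $\mc X=\mc I\cup\mc N$, $\tau>0$ and $2+2\tau\le\lambda<\infty$. Let $\mc N=\mc N_1\cup\mc N_2$ be $m$-sparse, where each point of $\mc N_1$ is $\tau$-near some center and each point of $\mc N_2$ is $\tau$-far. Let $\mc C^*=\{C_1,\dots,C_k,\mc N_2\}$, where $C_a$ consists of $B_a$ and the points of $\mc N_1$ that are $\tau$-near $\mu_a$.
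\begin{enumerate}
\item \textbf{Distribution-free.} If $\sqrt\tau>s+10\sqrt{\lambda m/n}$ and $\delta\ge4\sqrt\lambda$, then the regularised SDP finds $\mc C^*$.
\item \textbf{Stochastic ball assumption.} If
\[
\sqrt\tau\ge\sqrt{\kappa\theta/d}+L\kappa\sqrt\lambda\,\epsilon_m,\qquad\delta\ge1+\sqrt{1+2\tau},\qquad1000\,\tau\le\lambda\le0.501\,\delta^2,
\]
then with probability at least $1-\zeta$ over $\mc I$, the regularised SDP finds $\mc C^*$ for every such $\mc N$.
\end{enumerate}
\end{theorem}

To interpret part 2, take $\tau\le1/500$ and $\lambda=2+2\tau$. The conditions on $\lambda$ then follow from the one on $\delta$. An adversary who has seen $\mc I$ may place sparse noise anywhere outside the shells $1<\|x-\mu_a\|<\sqrt{1+2\tau}$. For $\kappa=1$ we can take $\tau=O(1/d+\epsilon_m^2)$. If also $d\to\infty$ and $m+d+\log(k/\zeta)=o(n/d)$, we can take $\tau=(\theta+o(1))/d$, as in the noiseless case. The theorem applies to $\mc N=\emptyset$ as well, so $\mc I$ is $0$-robust in the sense of \cite{BH,KYB}: adding $\mc N$ does not change how $\mc I$ is clustered.

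Both theorems rest on the following idea. There is a choice of dual variables that makes the dual matrix block diagonal, with one block per cluster. It is feasible unless some points of different clusters are too close to each other. We call such pairs conflicts. A point can be within reach of exponentially many balls, but typically conflicts with only a small cap of each. The bound of \cite{KL} shows that the caps shrink faster than their number grows. So conflicts are rare, and removing them changes the dual matrix very little. Full proofs are in the appendix.

\subsection{Limits of the guarantees}
The margin, the constant $4$ and the assumption on $\mc P$ are needed in the following sense.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item \textbf{Margin.} Under the stochastic ball assumption with $\kappa=1$, fix $d,k,\mc P,\lambda$, the centers and $0<\tau<\theta/d$. Let $n\to\infty$ and $|\mc N|=o(n)$, with $\mc N=\emptyset$ if $\lambda=\infty$. With probability tending to one, any clustering found by the SDP that has $B_a\subseteq C_a$ for all $a$ has margin $\tau$.
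\item \textbf{Distribution-free.} If $B_1=\{-1,1\}$, $B_2=\{\delta-1,\delta+1\}$ and $2<\delta<4$, then $\{B_1,B_2\}$ is not optimal for the $k$-means SDP.
\item \textbf{Rotation invariance.} For all large $d$ there is a distribution-free instance with $\kappa=1$ and $\delta>2.5$, in which every $B_a$ has covariance $I/d$, but $\{B_1,\dots,B_k\}$ does not minimise the $k$-means cost.
\end{enumerate}
\end{theorem}

Part 1 extends the necessary condition of \cite{LLLSW} to the regularised SDP. A transition at $4$ was observed numerically in \cite{IMPV} for a random version of the instance in part 2. On that instance, the distribution-free bound stated in \cite{KYB} reads $\delta>1+\sqrt5$, so that bound is not correct as stated. (The dual matrix $Q$ built there is not symmetric, so $Q\mb1_a=0$ does not eliminate the cross terms of its quadratic form.) We use none of the guarantees of \cite{KYB}.

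\section{Conclusion}
Under the stochastic ball model with clusters of equal size, the number of clusters has only an exponentially small effect on the large-sample separation that the $k$-means SDP needs. Regularisation preserves this under locally sparse noise, with an asymptotically optimal margin. We have not optimised the constants. The stochastic parts of Thms.~\ref{thm:clean} and \ref{thm:noisy} require $d$ to be large and $\kappa\theta/d$ to be small, and earlier bounds can be numerically better when $d$ is moderate. We do not determine the exact threshold in a fixed dimension.

\appendix
\section{Proof of theorems and lemmas}
\subsection{Tightness of the SDP based algorithm}
We identify a point $x_i$ with its index $i$. For $z\in\mb R$, $\omega\in\mb R^N$ and a symmetric matrix $\beta$, put
\[
M_{ij}=D_{ij}-\omega_i-\omega_j,\qquad Q=zI+M-\beta.
\]
Every feasible point of \eqref{eq:sdp} satisfies
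\begin{equation}\label{eq:gap}
\tr(DZ)+\lambda\langle\mb1,y\rangle=2\langle\mb1,\omega\rangle-zk+\langle Q,Z\rangle+\langle\beta,Z\rangle+\sum_i(\lambda-2\omega_i)y_i.
\end{equation}
The dual program maximises $2\langle\mb1,\omega\rangle-zk$ subject to $Q\succeq0$, $\beta\ge0$ and $\omega_i\le\lambda/2$.

\subsubsection*{Complementary slackness}
Fix a clustering $\mc C$, and let $a(i)$ be the index of the cluster containing $i$. For $a\le k$, let $c_a$ be the mean of $C_a$, and let $U_a$ have rows $u_i=x_i-c_a$ for $i\in C_a$. Put $S=\max_{a\le k}\|U_a\|$. An ordered pair $(i,j)$ is \emph{internal} if $a(i)=a(j)\le k$, and \emph{external} otherwise. In particular, all pairs within $C_{k+1}$ are external, including $(i,i)$. Given $z$, we take
\begin{equation}\label{eq:omega}
\omega_i=\|u_i\|^2+\frac{z}{2|C_a|}\quad(i\in C_a,\ a\le k),\qquad\omega_i=\frac\lambda2\quad(i\in C_{k+1}).
\end{equation}
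Then for all $i$, all $b\le k$ and all $j\in C_b$,
\begin{equation}\label{eq:M}
M_{ij}=r_{ib}-2\langle x_i-c_b,u_j\rangle,\qquad r_{ib}:=\|x_i-c_b\|^2-\omega_i-\frac{z}{2|C_b|}.
\end{equation}
Hence $\sum_{j\in C_b}M_{ij}=|C_b|r_{ib}$. For $i\in C_b$ we have $r_{ib}=-z/|C_b|$, so the diagonal block of $zI+M$ on $C_b$ is
\begin{equation}\label{eq:block}
z\big(I-\mb1\mb1^T/|C_b|\big)-2U_bU_b^T.
\end{equation}
For $z>0$, we call $\mc C$ \emph{$z$-stable} if $\omega_i\le\lambda/2$ for all $i$, and $r_{ib}>0$ for all $b\le k$ and $i\notin C_b$.

\begin{lemma}\label{lem:cert}
Let $\mc C$ be $z$-stable. Let $E$ be a symmetric matrix that vanishes on internal pairs, with $M_{ij}+E_{ij}\ge0$ on external pairs and $E\mb1_b=0$ for all $b\le k$. If $z>2S^2+\|E\|$, then the regularised SDP finds $\mc C$.
\end{lemma}
\begin{proof}
Let $\beta=M+E$ on external pairs and $\beta=0$ on internal pairs. By \eqref{eq:block},
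\[
Q=z(I-Z^*)-2\operatorname{diag}(U_1U_1^T,\dots,U_kU_k^T,0)-E.
\]
This symmetric matrix vanishes on $V=\operatorname{span}\{\mb1_1,\dots,\mb1_k\}$ and is positive definite on $V^\perp$. So the last three terms of \eqref{eq:gap} are nonnegative. They vanish at $(Z^*,y^*)$, which is therefore optimal.

Any optimum has $\langle Q,Z\rangle=0$, so $Z=\sum_{a,b\le k}t_{ab}\mb1_a\mb1_b^T$ with $t_{ab}\ge0$. The constraints give $\sum_bt_{ab}|C_b|\le1$ for each $a$, and $\sum_at_{aa}|C_a|=k$. This forces $Z=Z^*$, and then $y=y^*$.
\end{proof}

If the regularised SDP finds a clustering with $C_{k+1}=\emptyset$, then so does the standard SDP, since it is the restriction to $y=0$.

\begin{proof}[Proof of Thm.~\ref{thm:clean}, part 1]
Take $C_a=B_a$, so that $S^2=ns^2$. Choose $z$ with $2s^2<z/n<(\delta-2)^2-2$, and choose $\lambda\ge2\max_i\omega_i$. On external pairs, $M_{ij}\ge(\delta-2)^2-2-z/n>0$. Averaging over $j\in C_b$ gives $r_{ib}>0$. Lemma~\ref{lem:cert} now applies with $E=0$.
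\end{proof}

\subsection{Tightness of the regularised SDP based algorithm}
\subsubsection*{Satisfying PSD for $Q$}
A \emph{conflict} is an external pair $(i,j)$ with $M_{ij}<0$. We allow each cluster $C_b$, $b\le k$, a small set $T_b\subseteq\mc X\setminus C_b$ of points that may have many conflicts with it. An ordered pair $(i,j)$ is \emph{marked} if $j\in C_b$ and $i\in T_b$ for some $b\le k$.

\begin{lemma}\label{lem:repair}
Let $\mc C$ be $z$-stable and let $g\ge0$. Suppose that the following hold for every $b\le k$ and every $i$.
\begin{enumerate}
\item[(a)] $|T_b|\le g$, and $i$ belongs to at most two of the sets $T_1,\dots,T_k$.
\item[(b)] If there is an unmarked conflict $(i,j)$ with $j\in C_b$, then $r_{ib}\ge\lambda/10$.
\item[(c)] There are at most $g$ points $j$ for which $(i,j)$ is an unmarked conflict.
\item[(d)] At most $g|C_b|$ unmarked conflicts have their second entry in $C_b$.
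\end{enumerate}
If $z>2(S+8\sqrt{\lambda g})^2$, then the regularised SDP finds $\mc C$.
\end{lemma}
\begin{proof}
\emph{Construction of $E$.} All matrices defined in this proof are zero on internal pairs. On external pairs, let $W_{ij}=\max(M_{ij},0)$ and $K_{ij}=\max(-M_{ij},0)$. For $b\le k$ and $i\notin C_b$, put
\[
\xi_{ib}=\frac{\sum_{j\in C_b}K_{ij}}{\sum_{j\in C_b}W_{ij}}.
\]
The denominator exceeds the numerator by $|C_b|r_{ib}>0$. Therefore
\begin{equation}\label{eq:xi}
0\le\xi_{ib}<1,\qquad\xi_{ib}\,r_{ib}\le\frac1{|C_b|}\sum_{j\in C_b}K_{ij}.
\end{equation}
Put $\xi_{i,k+1}=0$ for all $i$, and define
\[
F_{ij}=\xi_{i,a(j)}W_{ij},\qquad W'_{ij}=(1-\xi_{i,a(j)})(1-\xi_{j,a(i)})W_{ij}.
\]
For $b\le k$ and $i\notin C_b$ we have $\sum_{j\in C_b}M_{ij}=(1-\xi_{ib})\sum_{j\in C_b}W_{ij}$, and hence
\begin{equation}\label{eq:pi}
\pi_{ib}:=\sum_{j\in C_b}(M_{ij}-W'_{ij})=(1-\xi_{ib})\sum_{j\in C_b}F_{ji}\ge0.
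\end{equation}
This is zero if $i\in C_{k+1}$. For distinct $a,b\le k$, the symmetry of $M-W'$ gives $\sum_{i\in C_a}\pi_{ib}=\sum_{j\in C_b}\pi_{ja}=:\Pi_{ab}$. When $\Pi_{ab}>0$, put $G_{ij}=\pi_{ib}\pi_{ja}/\Pi_{ab}$ for $i\in C_a$ and $j\in C_b$. Let all other entries of $G$ be zero. Then $G$ is symmetric and nonnegative, and $\sum_{j\in C_b}G_{ij}=\pi_{ib}$. Set
\[
E=K-W+W'+G.
\]
This matrix is symmetric, $M+E=W'+G\ge0$ on external pairs, and $E\mb1_b=0$ by \eqref{eq:pi}.

\emph{Decomposition of $E$.} Let $H$ be $K+F$ restricted to marked pairs, and let $F'$ be $F$ restricted to unmarked pairs. Let $K'$ be $K$ restricted to the pairs for which neither $(i,j)$ nor $(j,i)$ is marked. Since $0\le W-W'\le F+F^T$, we have, entrywise,
\[
|E|\le H+H^T+K'+F'+F'^T+G.
\]
Thus $\|E\|\le2\|H\|+\|K'\|+2\|F'\|+\|G\|$.

Every conflict satisfies $\|x_i-x_j\|^2<\omega_i+\omega_j\le\lambda$ and $K_{ij}\le\lambda$. Also $\|u_j\|^2\le\lambda/2$ for $j\notin C_{k+1}$. If $\xi_{ib}>0$, then $i$ conflicts with some point of $C_b$, and so
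\begin{equation}\label{eq:local}
\|x_i-c_b\|\le\sqrt{3\lambda},\qquad W_{ij}\le5\lambda\quad\text{for all }j\in C_b.
\end{equation}
The first bound is the triangle inequality. For the second, \eqref{eq:M} shows that the numbers $M_{ij}$, $j\in C_b$, differ by at most $4\sqrt{3\lambda}\sqrt{\lambda/2}<5\lambda$, and one of them is negative.

\emph{The matrices $K'$, $F'$ and $G$.} By \eqref{eq:xi}, (a), (b) and (d),
\[
\sum_{i\notin C_b}\xi_{ib}\le g+\frac{\lambda\cdot g|C_b|}{|C_b|\cdot\lambda/10}=11g.
\]
By \eqref{eq:local}, every column sum of $F$ is then at most $55\lambda g$. By \eqref{eq:pi}, so is every row sum of $G$. Next, $\sum_{j\in C_b}F_{ij}=\sum_{j\in C_b}K_{ij}$ for $b\le k$, so (c) bounds the row sums of $F'$ and $K'$ by $\lambda g$. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. As $K'$ and $G$ are symmetric,
\[
\|K'\|+2\|F'\|+\|G\|\le(1+2\sqrt{55}+55)\lambda g\le71\lambda g.
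\]

\emph{The matrix $H$.} Let $i\in T_b$. The vector $(H_{ij})_{j\in C_b}$ is zero unless $\xi_{ib}>0$. In that case put $\ell=2U_b(x_i-c_b)$, so that $\|\ell\|\le2\sqrt{3\lambda}\,S$ and $M_{ij}=r_{ib}-\ell_j$. Since $r_{ib}>0$, we have $K_{ij}\le|\ell_j|$. Then \eqref{eq:xi} gives
\[
F_{ij}\le\xi_{ib}r_{ib}+|\ell_j|\le\|\ell\|/\sqrt{|C_b|}+|\ell_j|.
\]
So $(H_{ij})_{j\in C_b}$ has squared norm at most $9\|\ell\|^2\le108\lambda S^2$. By (a) and Cauchy--Schwarz, every vector $w$ satisfies
\[
\|Hw\|^2\le2\sum_{b\le k}\sum_{i\in T_b}108\lambda S^2\sum_{j\in C_b}w_j^2\le216\lambda gS^2\|w\|^2.
\]
Hence $\|H\|\le15S\sqrt{\lambda g}$. Altogether,
\[
2S^2+\|E\|\le2S^2+30S\sqrt{\lambda g}+71\lambda g\le2(S+8\sqrt{\lambda g})^2<z,
\]
and Lemma~\ref{lem:cert} applies.
\end{proof}

\subsubsection*{Satisfying the remaining constraints of the dual}
\begin{lemma}\label{lem:margin}
Let $\mc C$ have margin $\tau\le\lambda/2$, with $|C_a|\ge n$ and $\|c_a-\mu_a\|\le\nu$ for all $a\le k$. If $z>0$ and $\tau':=z/(2n)+2\nu\sqrt\lambda<\tau$, then $\mc C$ is $z$-stable. Moreover, for $a,b\le k$,
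\begin{equation}\label{eq:compare}
\omega_i\le\|x_i-\mu_a\|^2+\tau'\ \ (i\in C_a),\qquad r_{ib}\ge\min\{\|x_i-\mu_b\|^2,\lambda\}-\omega_i-\tau'\ \ (\text{all }i).
\end{equation}
\end{lemma}
\begin{proof}
We have $\nu<\sqrt\lambda/4$. For $i\in C_a$ we have $\|x_i-\mu_a\|\le\sqrt{\lambda/2}$, so
\[
\|u_i\|^2-\|x_i-\mu_a\|^2\le\nu\sqrt{2\lambda}+\nu^2\le2\nu\sqrt\lambda.
\]
This gives the first inequality. With $q=\min\{\|x_i-\mu_b\|^2,\lambda\}$, we have $\|x_i-c_b\|^2\ge\max(\sqrt q-\nu,0)^2\ge q-2\nu\sqrt\lambda$, which gives the second.

The margin now yields $\omega_i\le\lambda/2$. If $i\in C_a$ and $b\ne a$, then $q\ge\|x_i-\mu_a\|^2+2\tau$, so $r_{ib}\ge2(\tau-\tau')>0$. If $i\in C_{k+1}$, then $q\ge\lambda/2+\tau$, so $r_{ib}\ge\tau-\tau'>0$.
\end{proof}

\subsubsection*{Counting conflicts}
The next lemma removes the dependence on $k$.

\begin{lemma}\label{lem:pack}
There is an absolute constant $A$ with the following property. If $\delta\ge2$ and $v\sim\mc P$, then for all $p\in\mb R^d$ and all $a\le k$,
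\begin{align}
\sum_{b:\ \|p-\mu_b\|^2\ge1.2}\mb P\big[\|p-\mu_b-v\|^2\le1.01+\|v\|^2\big]&\le Ae^{-d/300},\label{eq:pack1}\\
\sum_{b\ne a}\mb P\big[\|\mu_a-\mu_b-v\|^2\le5/4\big]&\le Ae^{-d/300}.\label{eq:pack2}
\end{align}
\end{lemma}
\begin{proof}
Suppose $\|p-\mu_b\|^2\ge q\ge1.2$. The event in \eqref{eq:pack1} says that $2\langle p-\mu_b,v\rangle\ge\|p-\mu_b\|^2-1.01$. The function $t(q)=(q-1.01)/(2\sqrt q)$ is increasing, so on this event the component of $v$ along $p-\mu_b$ is at least $t(q)$. This is impossible for $q\ge6$, because $t(6)>1$. For $q\le5$, Lemma~\ref{lem:cap} bounds the probability by $e^{-(d-1)f(q)}$, where
\[
f(q)=-\frac12\log\Big(1-\frac{(q-1.01)^2}{4q}\Big).
\]
Group the centers into the eight shells $q\le\|p-\mu_b\|^2<q'$ listed below. By Lemma~\ref{lem:count}, the first shell contains at most $20$ centers. Each other shell contains $O(e^{\eta d})$ centers, since the listed $\eta$ is strictly larger than the exponent $h(q')$ of that lemma.
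\begin{center}
\begin{tabular}{lcccccccc}
\toprule
$q$&1.2&1.9&2.4&2.8&3.1&3.5&4&5\\
$q'$&1.9&2.4&2.8&3.1&3.5&4&5&6\\
\midrule
$f(q)>$&0.0037&0.055&0.112&0.168&0.217&0.292&0.409&0.794\\
$\eta$&0&0.043&0.106&0.153&0.212&0.279&0.393&0.487\\
\bottomrule
\end{tabular}
\end{center}
In every column $f(q)-\eta>1/300$. This proves \eqref{eq:pack1}.

The event in \eqref{eq:pack2} requires $\|\mu_a-\mu_b\|^2\le(1+\sqrt{5/4})^2<5$, which holds for $O(e^{0.393d})$ indices $b$. It also requires the component of $v$ along $\mu_a-\mu_b$ to be at least $2-\sqrt{5/4}>0.88$. By Lemma~\ref{lem:cap}, this has probability at most $e^{-0.74(d-1)}$.
\end{proof}

\subsubsection*{Putting it all together}
\begin{proof}[Proof of Thm.~\ref{thm:noisy}]
In both parts, $\delta>2$ and $\delta(\delta-2)\ge2\tau$. For $x\in B_a$ and $b\ne a$,
\[
\|x-\mu_b\|^2-\|x-\mu_a\|^2\ge\|\mu_a-\mu_b\|^2-2\|\mu_a-\mu_b\|\ge\delta(\delta-2).
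\]
Also $\|x-\mu_a\|^2\le1\le\lambda/2-\tau$. Thus $\mc C^*$ has margin $\tau$.

Each $C_a$ with $a\le k$ contains at most $m$ noisy points, all within $\sqrt{\lambda/2}$ of $\mu_a$. Let $\nu_0$ be the largest distance between a center $\mu_a$ and the mean of $B_a$. Since $U_a^TU_a\preceq\sum_{x\in C_a}(x-\mu_a)(x-\mu_a)^T$, we get
\begin{equation}\label{eq:noise}
S\le s\sqrt n+\sqrt{\lambda m},\qquad\|c_a-\mu_a\|\le\nu:=\nu_0+\frac mn\sqrt{\lambda/2}.
\end{equation}
In each part we will choose $g$ so that
\begin{equation}\label{eq:master}
\frac{(S+8\sqrt{\lambda g})^2}{n}+2\nu\sqrt\lambda<\tau.
\end{equation}
We then fix $z$ slightly larger than $2(S+8\sqrt{\lambda g})^2$, so that Lemma~\ref{lem:margin} applies. It remains to find sets $T_b$ that satisfy (a)--(d) of Lemma~\ref{lem:repair}.

\medskip\noindent\textbf{Distribution-free.} Here $\nu_0=0$. Take $g=m$. By \eqref{eq:noise}, the left side of \eqref{eq:master} is at most
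\[
\big(s+9\sqrt{\lambda m/n}\big)^2+\sqrt2\,\lambda m/n\le\big(s+10\sqrt{\lambda m/n}\big)^2<\tau.
\]
Let $T_b=\{i\notin C_b:\|x_i-\mu_b\|<2\sqrt\lambda\}$. As $\delta\ge4\sqrt\lambda$, these sets are disjoint and contain only noise, so (a) holds. If $i$ conflicts with $j\in C_b$ and $b\le k$, then $\|x_i-\mu_b\|<\sqrt\lambda+\sqrt{\lambda/2}$, so $(i,j)$ is marked. Hence (b) and (d) hold trivially. In an unmarked conflict $(i,j)$, the point $x_j$ is noise and lies within $\sqrt\lambda$ of $x_i$. This gives (c).

\medskip\noindent\textbf{Stochastic ball assumption.} From now on we use only $\delta\ge2$, $\lambda\ge2$, the margin of $\mc C^*$, the sparsity of $\mc N$, and the bounds
\[
\big(\sqrt{\kappa\theta/d}+L\kappa\sqrt\lambda\,\epsilon_m\big)^2\le\tau\le\lambda/1000.
\]
If $\lambda>2.004$, divide all points and centers by $\sqrt{\lambda/2.004}$, and divide $\lambda,\tau,\theta$ by the square of this factor. This preserves the optimal solutions, the model and all the properties just listed. (The new separation is at least $2$ because $\lambda\le0.501\delta^2$.) So we may assume $2\le\lambda\le2.004$. Then $\tau\le0.003$, and the displayed bounds also give $m\le n$.

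\emph{The good event.} Fix a $0.001$-net of the union of the balls of radius $3$ around the centers, with at most $k\cdot6001^d$ points. Write $v_j=x_j-\mu_b$ for $j\in B_b$. Consider the following counts.
\begin{enumerate}
\item[(i)] For each net point $p$, the number of $j\in\mc I$ with $\|p-\mu_{a(j)}\|^2\ge1.2$ and $\|p-x_j\|^2\le1.01+\|v_j\|^2$.
\item[(ii)] For each $b$, the number of $j\in\mc I\setminus B_b$ with $\|x_j-\mu_b\|^2\le5/4$.
\item[(iii)] For each $b$, the number of $j\in B_b$ with $\|x_j-\mu_a\|^2\le5/4$ for some $a\ne b$.
\end{enumerate}
Each count $Y$ is a sum of independent indicators. By Lemma~\ref{lem:pack} and the symmetry of $\mc P$, we have $\mb EY\le A\kappa ne^{-d/300}$. Since $\mb Ee^Y\le e^{2\mb EY}$, Markov's inequality gives $\mb P[Y>2\mb EY+t]\le e^{-t}$. There are at most $3ke^{9d}$ counts. So with probability at least $1-\zeta/2$, all of them are at most
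\[
g_0:=2A\kappa ne^{-d/300}+9d+\log(6k/\zeta).
\]
By Lemma~\ref{lem:conc} and a union bound over the clusters, with probability at least $1-\zeta/2$,
\begin{equation}\label{eq:conc}
s\le\sqrt{\kappa\theta/d}+O(\epsilon_m),\qquad\nu_0=O\big(\epsilon_m\sqrt{\theta/d}+\epsilon_m^2\big).
\end{equation}
Neither event involves $\mc N$. Assume that both hold.

\emph{Choice of $g$.} Put $g_1=g_0+m$ and $g=5\kappa g_1=O(\kappa^2n\epsilon_m^2)$. By \eqref{eq:noise} and \eqref{eq:conc}, the left side of \eqref{eq:master} is at most $\big(\sqrt{\kappa\theta/d}+O(\kappa\epsilon_m)\big)^2$. The implied constant does not depend on $L$, so \eqref{eq:master} holds when $L$ is large enough.

\emph{Conditions (a)--(d).} Let $T_b=\{i\notin C_b:\|x_i-\mu_b\|^2\le5/4\}$.

(a) Count (ii) and sparsity give $|T_b|\le g_1$. By Lemma~\ref{lem:count} with $q=5/4$, no point lies in three of these sets.

(b) If $i\notin C_b\cup T_b$, then \eqref{eq:compare} gives $r_{ib}\ge1.25-1.002-0.003>\lambda/10$.

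(c) A point $i$ conflicts with at most $m$ noisy points, since they lie within $\sqrt\lambda$ of it. Now let $(i,j)$ be an unmarked conflict with $j\in B_b$. Then $\|x_i-\mu_b\|^2>5/4$, and by \eqref{eq:compare},
\[
\|x_i-x_j\|^2<\omega_i+\omega_j\le1.005+\|v_j\|^2.
\]
In particular $\|x_i-\mu_b\|<3$. So there is a net point $p$ within $0.001$ of $x_i$, which we choose depending only on $i$. It satisfies $\|p-\mu_b\|^2\ge1.2$ and $\|p-x_j\|^2\le1.01+\|v_j\|^2$. Thus $j$ contributes to count (i) for $p$. Hence each $i$ has at most $g_1$ unmarked conflicts $(i,j)$.

(d) Being a conflict is symmetric, so it suffices to bound the number of all conflicts $(j,i)$ with $j\in C_b$. By the bound just proved, at most $g_1|C_b|$ of them are unmarked. A marked one has $j\in T_a$ and $i\in C_a$ for some $a\ne b$. By count (iii) and sparsity, there are at most $g_1$ such points $j$. Each lies in at most two sets $T_a$, and $|C_a|\le\kappa n+m\le2\kappa n$. The total is at most $g_1|C_b|+4\kappa ng_1\le g|C_b|$.

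Lemma~\ref{lem:repair} now shows that the SDP finds $\mc C^*$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:clean}, part 2]
Apply part 2 of Thm.~\ref{thm:noisy} with $\mc N=\emptyset$, $m=0$ and $\lambda=2.004$. The garbage cluster is empty, so the standard SDP finds the same clustering.
\end{proof}

\subsection{Limits of the guarantees}
\begin{lemma}\label{lem:nec}
Let $\lambda\le\infty$ and $S>0$, and suppose that $(Z^*,y^*)$ is optimal. Then there is a dual feasible solution such that $\omega$ is given by \eqref{eq:omega}, $\beta$ vanishes on internal pairs, $z\ge2S^2$, and $r_{ib}\ge0$ for all $b\le k$ and $i\notin C_b$.
\end{lemma}
\begin{proof}
Since $S>0$, we have $1<k<N$. So a positive combination of $I$ and $\mb1\mb1^T$ is strictly feasible, and the dual optimum is attained with no gap. By \eqref{eq:gap}, it has $Q\mb1_b=0$ for $b\le k$, $\beta=0$ on internal pairs, and $\omega_i=\lambda/2$ on $C_{k+1}$.

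The rows of $Q\mb1_b=0$ indexed by $C_b$ form a linear system for $(\omega_i)_{i\in C_b}$ with the invertible matrix $|C_b|I+\mb1\mb1^T$. By \eqref{eq:block}, its solution is \eqref{eq:omega}. The other rows give $|C_b|r_{ib}=(\beta\mb1_b)_i\ge0$. Finally, the blocks \eqref{eq:block} are positive semidefinite, which gives $z\ge2S^2$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
\emph{Part 1.} With probability tending to one, every $B_a$ has mean $\mu_a+o(1)$ and covariance $(\theta/d)I+o(1)$. Then $S>0$ and Lemma~\ref{lem:nec} applies. If $\lambda$ is finite, the bound $\omega_i\le\lambda/2$ keeps $C_a$ within $1+\sqrt{2\lambda}$ of $\mu_a$. In all cases, therefore,
\[
c_a=\mu_a+o(1),\qquad|C_a|=(1+o(1))n,\qquad S^2=(\theta/d+o(1))n.
\]
Hence $z/(2|C_a|)\ge\theta/d-o(1)$. Substitute this into $\omega_i\le\lambda/2$ and $r_{ib}\ge0$. We obtain the inequalities that define margin $\theta/d-o(1)$, with the means $c_a$ in place of the centers $\mu_a$. Each compares a squared distance with a bounded quantity, so replacing $c_a$ by $\mu_a$ costs only $o(1)$.

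\emph{Part 2.} Suppose the clustering is optimal, and apply Lemma~\ref{lem:nec}. Let $x_i=1$ and $x_j=\delta-1$. Then $\omega_i=\omega_j=1+z/4$, so $Q_{ii}=Q_{jj}=z/2-2$ and $Q_{ij}\le(\delta-2)^2-2-z/2$. This gives the contradiction
\[
0\le Q_{ii}+Q_{jj}+2Q_{ij}\le2(\delta-2)^2-8<0.
\]

\emph{Part 3.} Let $k=d^2$. For large $d$, Lemma~\ref{lem:cap} and a union bound show that random unit vectors $e_1,\dots,e_k$ have all pairwise inner products at most $0.1$ with positive probability. Fix such vectors and put $\mu_a=1.9e_a$, so that $\delta^2\ge3.61\cdot1.8>2.5^2$. Let $B_a$ consist of the $2d$ points $\mu_a\pm w$, where $w$ ranges over an orthonormal basis containing $e_a$. It has mean $\mu_a$ and covariance $I/d$, and every point has cost $1$.

Now replace the center $\mu_1$ by the origin. Each point of $B_1$ then costs at most $2.9^2$. For each $a\ge2$, the cost of the point $0.9e_a$ drops to $0.81$. The total cost changes by at most $15d-0.19(d^2-1)$, which is negative for large $d$.
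\end{proof}

By the law of large numbers, part 3 also holds with high probability for large samples from the uniform distributions on these sets $B_a$.

\begin{proof}[Proof of Cor.~\ref{cor:threshold}]
Suppose first that $\delta>4$. The sample means converge to the centers. After recentering at these means and rescaling by $1+o(1)$, part 1 of Thm.~\ref{thm:clean} applies with probability tending to one.

Next take $\zeta=1/n$ in part 2 of Thm.~\ref{thm:clean}. Then $\sqrt\tau\to\sqrt{\theta/d}+2Le^{-d/600}$, and this limit is below $1/\sqrt{500}$ once $d$ exceeds an absolute constant $d_0$. The function $x\mapsto\sqrt{1+2x^2}$ is $\sqrt2$-Lipschitz, so $\delta>\delta^*+3Le^{-d/600}$ suffices for $d>d_0$. With $L'=\max\{3L,2e^{d_0/600}\}$, the dimensions $d\le d_0$ fall under the case $\delta>4$.

For the converse, let $\|\mu_a-\mu_b\|=\delta<\delta^*$, so that $\delta(\delta-2)<2\theta/d$. With probability tending to one, some $x\in B_a$ is within $o(1)$ of $\mu_a+(\mu_b-\mu_a)/\delta$. It satisfies $\|x-\mu_b\|^2-\|x-\mu_a\|^2=\delta(\delta-2)+o(1)$. Part 1 of Thm.~\ref{thm:lower}, with $\lambda=\infty$ and $\tau$ close to $\theta/d$, then rules out recovery.
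\end{proof}

\section{Technical lemmas}
\begin{theorem}[\cite{KL}]\label{thm:KL}
Fix $0<\phi<\pi/2$ and put $\gamma=(1-\sin\phi)/(2\sin\phi)$. As $d\to\infty$, the number of unit vectors in $\mb R^d$ with pairwise angles at least $\phi$ is at most
\[
\exp\Big(d\big[(1+\gamma)\log(1+\gamma)-\gamma\log\gamma+o(1)\big]\Big).
\]
\end{theorem}

The remaining lemmas are standard.

\begin{lemma}\label{lem:count}
Suppose that a ball of radius $\sqrt q$ in $\mb R^d$ contains $R$ points with pairwise distances at least $2$. If $q<2$, then $R\le2/(2-q)$. If $q>2$, put
\[
\gamma=\frac{q}{4\sqrt{q-1}}-\frac12,\qquad h(q)=(1+\gamma)\log(1+\gamma)-\gamma\log\gamma.
\]
Then for every $\eta>h(q)$ we have $R\le A_{q,\eta}e^{\eta d}$, where $A_{q,\eta}$ does not depend on $d$.
\end{lemma}
\begin{proof}
Center the ball at the origin and call the points $w_1,\dots,w_R$. The first claim follows from $4R(R-1)\le\sum_{i,j}\|w_i-w_j\|^2\le2R^2q$. For the second, map $w$ to $(w,\sqrt{q-\|w\|^2})\in\mb R^{d+1}$. The images lie on the sphere of radius $\sqrt q$, and distances do not decrease. So their pairwise angles are at least $\phi$, where $\cos\phi=1-2/q$ and $\sin\phi=2\sqrt{q-1}/q$. Now apply Thm.~\ref{thm:KL}.
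\end{proof}

\begin{lemma}\label{lem:cap}
For $v\sim\mc P$, a unit vector $e$ and $0<t<1$, we have $\mb P[\langle v,e\rangle\ge t]\le(1-t^2)^{(d-1)/2}$.
\end{lemma}
\begin{proof}
The case $d=1$ is trivial. For $d\ge2$, conditioning on $\|v\|\le1$ reduces the claim to $v$ uniform on the unit sphere. Then $Y=1-\langle v,e\rangle^2$ has density proportional to $y^{(d-3)/2}(1-y)^{-1/2}$ on $(0,1)$. For $0<x<1$, substitute $y=xy'$ and use $1-xy'\ge1-y'$. This gives $\mb P[Y\le x]\le x^{(d-1)/2}$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $B$ be a matrix with $R$ independent rows $v_j\sim\mc P$, and let $t\ge d$. With probability at least $1-e^{-t}$,
\[
\|B\|\le\sqrt{R\theta/d}+O(\sqrt t),\qquad\Big\|\frac1R\sum_jv_j\Big\|=O\Big(\sqrt{\frac{\theta t}{dR}}+\frac tR\Big).
\]
\end{lemma}
\begin{proof}
Thm.~5.41 of \cite{Ver} states that an $R\times d$ matrix with independent isotropic rows of norm at most $\rho$ has norm at most $\sqrt R+x\rho$, except with probability $2de^{-cx^2}$, where $c>0$ is absolute. Apply it to $\sqrt{d/\theta}\,B$, with $\rho=\sqrt{d/\theta}$ and $cx^2=t+\log(4d)$. This gives the first bound, except with probability $e^{-t}/2$.

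For a unit vector $e$, Bernstein's inequality gives $\frac1R\sum_j\langle v_j,e\rangle\le\sqrt{2\theta x/(dR)}+x/R$, except with probability $e^{-x}$. Take $x=4t$ and a union bound over a $1/2$-net of the sphere of size at most $5^d$. This gives the second bound, except with probability $e^{-t}/2$.
\end{proof}

\end{document}
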